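# A Short Proof of the Competitive Bound for Online Non-metric Facility Service Leasing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Leasing, Online Algorithms, Randomized Rounding, Competitive Analysis.

**Abstract:** In the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL), arriving clients must be connected to facilities at which the services they request are leased, and a service incurs a fee on every day without a lease. Markarian and Khallouf stated a randomized competitive ratio of $O(\log(n+m\cdot l_{max})\log(Lm))$ for $n$ clients, $m$ facilities, and $L$ lease types of duration at most $l_{max}$. We give a short, self-contained proof that uses no auxiliary graph, virtual clients, or flow computations. It yields the stronger ratio $O(\log n\log(Lm))$. As in the original theorem, $n$ is known in advance, the adversary is oblivious, and running time is not restricted. One step of our algorithm searches over sets of facilities. Doing that step greedily adds at most $\ln k$ to the ratio, where $k$ is the number of services.

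## 1 INTRODUCTION

During the COVID-19 pandemic, communities had to lease medical services before they knew where or when patients would need them. Markarian and Khallouf (2021a) modeled this situation as the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL). A provider pays for its leases, for connecting clients to facilities, and for each day on which a reserved service is left unleased. Every client must be served on arrival.

A randomized online algorithm is *$r$-competitive* if its expected cost on every input is at most $r\cdot Opt$, where $Opt$ is the optimal offline cost. The adversary is oblivious, meaning that the input does not depend on the random choices. The main theorem of (Markarian and Khallouf, 2021a) asserts the existence of an $O(\log(n+m\cdot l_{max})\log(Lm))$-competitive algorithm, where:

- $n$ bounds the number of clients and is known in advance
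- $m$ counts the facilities
- $L$ counts the lease types
- $l_{max}$ is the largest duration of a lease

Their argument encodes the problem in a directed graph, adds virtual clients and virtual facilities for every day, computes a sequence of maximum flows and minimum cuts, and divides time into windows of length $l_{max}$. We keep its multiplicative growth of weights and replace the rest by three observations.

1. Extra leases never increase the fees. The fees can therefore be settled separately, without looking at the clients.
2. Serving a request at a facility takes one connection and one lease. If we stack the candidates for each in a pile, a single random height selects both.
3. Whatever the random choice misses for a client can be bought afresh, as cheaply as possible. If each request is missed with probability at most $1/n$, these purchases cost at most $Opt$ in expectation, however many services there are.

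The resulting ratio is $O(\log n\log(Lm))$. Like the original theorem, this statement places no limit on running time, a point we return to in Section 7. Throughout, $\log$ has base 2, and logarithms inside $O(\cdot)$ are taken to be at least 1.

**Outline.** Section 2 reviews earlier work and credits the ideas we borrow. Section 3 defines the problem, and Section 4 restates it in terms of piles. Sections 5 and 6 contain the algorithm and its analysis. Section 7 discusses running time and an open question.

## 2 RELATED WORK

Online leasing began with the *Parking Permit* problem of Meyerson (2005), whose randomized competitive ratio is $\Theta(\log L)$. Coester and Turoczy (2026) determined this ratio up to an additive constant. From Meyerson we take the reduction to nested leases with geometrically growing prices, and the idea of comparing a random threshold with cumulative sums of lease weights.

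Alon *et al.* (2006) gave an $O(\log m\log n)$-competitive algorithm for online non-metric facility location. At each facility, they increase the smaller of the opening and connection variables, and they round both with a threshold belonging to that facility. We use both ideas. Bienkowski *et al.* (2021) explain why the shared threshold matters. The closed form of our weights follows Buchbinder and Naor (2009), and Lemma 1 and inequality (2) below are the standard estimates for such weights. Kesselheim *et al.* (2026) give a different, non-constructive route to fractional covering through the minimax theorem.

Leasing versions of set cover and of non-metric facility location appear in (Abshoff et al., 2016) and (Markarian and Meyer auf der Heide, 2019). A metric variant of OFSL appears in (Markarian and Khallouf, 2021b).

For non-metric OFSL, the only earlier argument we know is that of (Markarian and Khallouf, 2021a). Two of its steps cannot be reused as written. First, it draws one threshold for all edges but multiplies failure probabilities as if they were independent. Second, its final estimate counts $n+m\cdot l_{max}$ client–service pairs, although each client may request $k$ services. The second and third observations above avoid these difficulties. Our proof relies on no result from that paper or from the others cited here.

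## 3 PROBLEM DESCRIPTION

**Definition 1.** *(non-metric OFSL) Each of $m$ facilities offers some of $k$ services. For each service it offers, a facility has a dormant fee and $L$ lease types. A type has a price and a duration of a whole number of days. The fee is due on every day on which that service is not leased at that facility. At most $n$ clients arrive during days $1,\dots,T$. On arrival, a client reveals a set of requested services and its cost of connecting to each facility. It must at once be connected to a set of facilities such that every requested service is currently leased at one of them. The objective is to minimize the sum of lease prices, dormant fees, and connecting costs.*

All costs are nonnegative, and every requested service is offered somewhere. A client pays for a connection once, however many services it receives through it. The algorithm knows $n$ and the data of the facilities, but it need not know $T$.

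Leases may start on any day and may overlap. If they must instead be aligned, as in Meyerson's interval model, we replace each of our leases by the at most two aligned leases of the same type that cover it. This at most doubles our cost.

## 4 PILE FORMULATION

We first dispose of the fees by the usual doubling argument, and then describe what the algorithm can buy.

**Dormant Fees.** Let $\beta(\tau)$ be the least cost, in leases and fees, of $\tau$ consecutive days without clients. Call a solution attaining it a *plan*. The function $\beta$ is nondecreasing, and $\beta(T)\le Opt$. If every service at every facility has a zero fee or a free lease type, we follow a free plan forever. Otherwise $\beta(\tau)\to\infty$, and we proceed as follows.

On day $t=1$, and on each day $t$ following the end of a plan, we start a plan for the largest $\tau$ with $\beta(\tau)\le 2\beta(t)$. The next plan starts on day $t+\tau$, and $\beta(t+\tau)>2\beta(t)$ by the choice of $\tau$. Hence the plans started by day $T$ cost at most

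$$2\beta(T)\left(1+\tfrac12+\tfrac14+\cdots\right)\le 4\cdot Opt. \tag{1}$$

Further leases can only reduce the fees. It therefore remains to serve the clients and to count the leases and connections bought for them.

**Items.** Fix a facility and a service it offers. Round every positive lease price up, and every duration down, to a power of two. Then repeatedly delete a type if another remaining type is at least as long and no more expensive. Among the surviving types, a longer one costs at least twice as much as a shorter one.

For each surviving type, cut the days into consecutive *blocks* of its rounded duration, starting from day 1. Any two of these blocks are nested or disjoint. A block carries the rounded price of its type. We *buy* it, on any of its days, by starting a lease of that type. This lease covers the rest of the block and costs at most the block's price.

An *item* is a block or a connection between a client and a facility. We write $c_e$ for the price of item $e$.

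**Piles.** A *demand* $(i,s)$ consists of a client $i$ and a service $s$ that it requests. The demand has two *piles* at each facility $j$ offering $s$:

- The *connection pile* contains only the connection between $i$ and $j$.
- The *lease pile* contains the blocks for $s$ at $j$ that include the arrival day of $i$. They are stacked by length, with the longest at the bottom.

Each pile has at most $L$ items. We need two further facts.

**(A)** *An item $e$ and the items above it in its pile have total price at most $2c_e$.* Indeed, the price at least halves with each step upward.

**(B)** *There is a set $S$ of items, of total price at most $6\cdot Opt$, such that every demand has a facility at which both piles meet $S$.* To see this, take an optimal solution. Each of its leases is covered by at most three blocks of a surviving type that is more than half as long and at most twice as expensive. Let $S$ consist of these blocks and the connections of the solution.

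## 5 ONLINE ALGORITHM

Every item $e$ has a *credit* $p_e$, initially 0, and a *weight*

$$w_e=\frac{2^{p_e/c_e}-1}{Lm}.$$

An item of price 0 has weight 1 instead. We regard weight as thickness: if the items below $e$ in its pile have total weight $a$, then $e$ *occupies* the interval $(a,a+w_e]$. The *height* of a pile is its total weight. For the demand being handled, $u_j$ denotes the current height of the lower of its two piles at facility $j$. Here $j$ ranges over the facilities offering the service.

Let $\lambda=\ln(n+1)$. At the start, every facility $j$ independently draws a *threshold* $\theta_j>0$ from the exponential distribution of rate $\lambda$. Thus $\Pr[\theta_j>u]=\exp(-\lambda u)$, and the density of $\theta_j$ is at most $\lambda$. The algorithm follows the plans of Section 4 and, in addition, handles the clients one at a time as follows.

> **Algorithm 1: Serving client $i$.**
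>
> **Phase 1.** For each demand $(i,s)$:
>
> **i.** While $\sum_j u_j<1$, perform the following *round*. Take the lower pile at each facility, choosing the connection pile in a tie, and let $Q$ be the union of these piles. Let $\varepsilon=\min_{e\in Q}c_e$. Add $\varepsilon$ to the credit of every item of $Q$.
>
> **ii.** If $\theta_j\le u_j$ for some $j$, take one such $j$. In each of its two piles, buy the item occupying height $\theta_j$, unless it is already bought. If there is no such $j$, call $s$ *missed*.
>
> **Phase 2.** Buy a cheapest set of connections and new leases that provides $i$ with all its missed services. Use the original prices and ignore earlier purchases.

Every demand is served in step ii or in Phase 2. Step i looks at neither the thresholds nor the purchases. Consequently, *on a fixed input, the rounds and weights are deterministic*.

## 6 COMPETITIVE ANALYSIS

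We bound the costs of the two phases in turn. Let $E$ be the sum of $\varepsilon$ over all rounds.

**Phase 1.** We compare $E$ first with $Opt$ and then with the cost of the items bought.

**Lemma 1.** *Step i always terminates, and $E\le 6\log(2Lm+2)\cdot Opt$.*

*Proof.* When a round begins, $Q$ has total weight $\sum_j u_j<1$. So every $e\in Q$ has $c_e>0$ and $2^{p_e/c_e}<Lm+1$. The round at most doubles $2^{p_e/c_e}$, because $\varepsilon\le c_e$. Hence $p_e\le c_e\log(2Lm+2)$ holds for all items at all times. Each round raises $p_e/c_e$ by 1 for one of the finitely many items in the piles of the demand, so the loop ends.

By (B), every round credits its $\varepsilon$ to some item of $S$. Therefore

$$E\le\sum_{e\in S}p_e\le 6\log(2Lm+2)\cdot Opt. \qquad\square$$

**Lemma 2.** *The expected cost of Phase 1, over all clients, is at most $4\lambda E$.*

*Proof.* Suppose that a round raises the weight of $e\in Q$ from $w_e$ to $w_e+\delta_e$. Since $2^x-1\le x$ on $[0,1]$,

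$$\sum_{e\in Q}c_e\delta_e=\sum_{e\in Q}c_e\left(2^{\varepsilon/c_e}-1\right)\left(w_e+\frac1{Lm}\right)\le\varepsilon\sum_{e\in Q}\left(w_e+\frac1{Lm}\right)\le 2\varepsilon. \tag{2}$$

The last step uses that $Q$ has weight less than 1 and at most $Lm$ items.

Call a block *live* during its days, and a connection *live* while its client is handled. As blocks are nested, the same items lie below $e$ for as long as $e$ is live. Both ends of the interval occupied by $e$ therefore move only upward. Let $r_e$ be the total rise of the upper end while $e$ is live.

An item of positive price starts with weight 0, so all the heights it occupies while live lie in one fixed interval of length $r_e$. It is bought only if the threshold of its facility falls in this interval, which has probability at most $\lambda r_e$. The expected cost is thus at most $\lambda\sum_e c_er_e$.

Raising $w_e$ by $\delta_e$ lifts the upper ends of $e$ and the items above it by $\delta_e$, and moves no other live item. By (A) and (2), a round adds at most $\sum_{e\in Q}2c_e\delta_e\le4\varepsilon$ to $\sum_e c_er_e$. Summing over the rounds proves the lemma. $\square$

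**Phase 2.** Here we compare directly with a fixed optimal solution.

**Lemma 3.** *The expected cost of Phase 2, over all clients, is at most $Opt$.*

*Proof.* After step i, the numbers $u_j$ are deterministic and sum to at least 1. The thresholds are independent, so the service is missed with probability

$$\prod_j\Pr[\theta_j>u_j]=\exp\Big(-\lambda\sum_j u_j\Big)<\frac1n .$$

Let $D_i$ be the connecting cost of client $i$ in the optimal solution, and let $C$ be the total price of that solution's leases. One option in Phase 2 is to copy all the optimal connections of $i$ and, for each missed service $s$, to start a new copy of the lease that serves $(i,s)$ in the optimal solution. Different services use different leases, so this option has expected cost at most $D_i+C/n$. The cheapest option costs no more. Summing over at most $n$ clients gives at most $\sum_iD_i+C\le Opt$. $\square$

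Combining (1) with Lemmas 1–3, the expected total cost is at most

$$4\cdot Opt+24\lambda\log(2Lm+2)\cdot Opt+Opt .$$

This proves the following theorem.

**Theorem 1.** *For non-metric OFSL with $m$ facilities, $L$ lease types, and a known bound $n$ on the number of clients, there is a randomized online algorithm (with no restriction on running time) whose competitive ratio against an oblivious adversary is at most*

$$5+24\ln(n+1)\log(2Lm+2).$$

*In particular, it is $O(\log(n+m\cdot l_{max})\log(Lm))$-competitive, for any number of services.*

## 7 DISCUSSION & FUTURE WORK

Phase 2 is an offline non-metric facility location problem. Its customers are the missed services, its opening costs are the client's connecting costs, and its assignment costs are the cheapest lease prices. It can be solved by trying all $2^m$ sets of facilities. Alternatively, the greedy algorithm solves such a problem with at most $k$ customers within a factor $1+\ln k$ in polynomial time (Hochbaum, 1982). Using it multiplies the bound of Lemma 3 by this factor, and so adds only $\ln k$ to the ratio. The bound of Markarian and Khallouf then still holds whenever $k$ is polynomial in $n+m\cdot l_{max}$.

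No other step needs an exhaustive search. By the proof of Lemma 1, a demand takes at most $(L+1)m\log(2Lm+2)$ rounds. A plan can be computed by dynamic programming over its days, separately for each facility and service.

For unrestricted $k$, we do not expect a polynomial-time algorithm to achieve even the original bound. With one client, unit connecting costs, free one-day leases, and no fees, non-metric OFSL is set cover with $m$ sets and $k$ elements, and the bound becomes $O(\log^2m)$. Nelson (2007) showed that set cover has no polynomial-time approximation within any power of $\log m$ unless SAT can be decided in slightly subexponential time.

A natural next question concerns facilities with capacities. Lemma 3 repairs each client in isolation, which may be impossible once earlier clients have filled the facilities it needs.
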